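# Convexity of the Solvability Set of Homogeneous Meshed Networks with Electrically Short Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of injections for which the AC Power Flow equations of a network with one slack bus, PQ-buses and no shunts have a solution. For homogeneous networks, which have one $r/x$ ratio on all lines, this set is known to be convex on trees. We prove that it is convex, and equal to its semidefinite relaxation, for any topology, provided each loop is electrically short compared with its distance from the slack bus. The constant in our condition is optimal for loops that avoid the slack. If all loops avoid the slack and no two share a line, the criterion is exact: the set is convex for every placement of additional buses along the loops if and only if the impedance of each loop is at most $2\cosh(\sqrt2\pi)-2\approx83.03$ times the impedance between that loop and the slack. For a homogeneous network fed by a single line of impedance $z_0$, it suffices that every loop has impedance below $4\pi^2z_0$. If such a network is planar, it suffices that every cell has impedance below $2\pi^2z_0/3$, whatever the size of the network. A related loop condition gives convexity of the real solvability set for lossy lines with unequal $r/x$ ratios.

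## I. Introduction

Voltage security assessment asks whether given injections can be served and how much margin is left. When the solvability set has a convex description, these questions become convex programs, and any collection of solvable regimes certifies its whole convex hull. Distribution networks acquire loops whenever tie switches are closed, so it matters whether convexity survives the closing of a loop.

Power flow feasibility regions are non-convex in general [2], [3]. Dymarsky and Turitsyn [1] proved that the full solvability set of a homogeneous tree is convex, and a closely related statement appears in [4]. They also proved convexity of the real solvability set for trees and for purely resistive networks, and asked which other networks have convex solvability sets. For DC networks convexity holds on every graph [5], [6]. For meshed AC networks, exact relaxations of Optimal Power Flow are known under structural assumptions such as resistive lines, lossless or very small cycles, or phase shifters [7]–[11]. Those results concern optimal points rather than the whole set. Other work bounds the solvability set from inside [12] or from outside [13].

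We show that convexity of a homogeneous meshed network can be certified by comparing the impedance of each loop with the impedance that separates it from the slack bus. Theorem 1 does this for arbitrary topology. Theorem 2 finds the exact threshold when the loops are line-disjoint and avoid the slack. Theorems 3 and 4 give explicit criteria for networks fed by one line. The latter covers planar grids with arbitrarily many loops and arbitrarily large treewidth.

As in [1], [5], we examine the positive semidefinite matrices attached to supporting hyperplanes. On a tree their kernels are at most one-dimensional [14]. The same holds on any graph if the phase accumulated around each loop stays below $\pi$, a value familiar from magnetic Schrödinger operators [15]. The difficulty is that these phases depend on the unknown hyperplane. Our main step is to bound them a priori. The coefficients of the hyperplane are points of the hyperbolic plane, and the phase around a loop is half the area of a polygon. Positive semidefiniteness limits the side lengths, and the isoperimetric inequality then limits the area. The relation between phase and hyperbolic area is classical [16]. The idea of applying the isoperimetric inequality along the streamlines of a circulation is adapted from Topping's proof of the sharp Wente estimate [17].

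Section II fixes the model and gives a sufficient condition for convexity. Section III treats the full solvability set, and Section IV the real one. Section V concludes.

## II. Notations and Methodology

### A. Model and Notations

The network is a connected graph without parallel lines. It has a slack bus $0$ with $V_0=1$ and PQ-buses $1,\dots,n$. There are no shunts and no operational limits. A line $i\sim k$ has admittance $y_{ik}\ne0$, and
$$S_i=P_i+jQ_i=V_i\sum_{k\sim i}y_{ik}^*(V_i-V_k)^*,\qquad i=1,\dots,n.\tag{1}$$
We work in two settings.

- **(H)** All $y_{ik}$ have the same argument, and $F$ is the *full solvability set* of all attainable vectors $S$. After multiplying $S$ by a constant phase we may take $y_{ik}=1/z_{ik}$ with $z_{ik}>0$. We call $z_{ik}$ the impedance of the line.
- **(R)** The admittances are arbitrary with $\Re y_{ik}>0$, and $F$ is the *real solvability set* of all attainable vectors $P$.

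The injections are linear in $W=VV^\dagger$, where $V=(V_0,\dots,V_n)^T$. Allowing every $W\succeq0$ with $W_{00}=1$ gives the *semidefinite relaxation* $\hat F$, a convex set containing $F$.

Let $\Gamma$ be the network with the slack bus and its lines removed. Equations (1) decouple over the components of $\Gamma$, so we assume that $\Gamma$ is connected. A *loop* is a simple cycle. It is *inner* if it avoids the slack.

In setting (H), let $R(C)$ be the total impedance of those lines of a loop $C$ that lie in $\Gamma$. Let $Z(C)$ be the effective impedance between the slack and the short-circuited PQ-buses of $C$:
$$\frac1{Z(C)}=\min\Big\{\sum_{\text{lines }ik}\frac{(h_i-h_k)^2}{z_{ik}}:\ h_0=0,\ h=1\text{ at the PQ-buses of }C\Big\}.\tag{2}$$
By the maximum principle the minimizer is positive on $\Gamma$.

### B. Sufficient Condition for Convexity

Let $c\in\mathbb C^n$ in setting (H) and $c\in\mathbb R^n$ in setting (R), and put $c_0=0$. For real $a$ we have $aW_{00}+\sum_i\Re(c_i^*S_i)=\operatorname{tr}(AW)$, where the non-zero entries of $A=A(a,c)$ are among
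$$A_{00}=a,\qquad A_{ii}=\Re\Big(c_i\sum_{k\sim i}y_{ik}\Big),\qquad A_{ik}=-\frac{c_iy_{ik}+c_k^*y_{ik}^*}2\quad(i\sim k).\tag{3}$$
Let $H_c$ be the block of $A$ on the PQ-buses. It is positive definite for $c=\mathbf 1=(1,\dots,1)$.

Call $c$ *admissible* if $H_c\succeq0$ and $\Re c_i>0$ for $i=1,\dots,n$. The admissible vectors form a convex set containing $\mathbf 1$. For such $c$, every line has a phase
$$\theta_{ik}=\arg(-A_{ik})\in(-\pi/2,\pi/2),\qquad\theta_{ki}=-\theta_{ik}.$$
The *flux* $\theta(C)$ is the sum of these phases along an oriented loop or path $C$.

We need a common form of the Perron–Frobenius theorem and the tree lemma of [14].

**Lemma 1.** Let $\theta_{ik}=-\theta_{ki}$ be real numbers on the edges of a connected graph, with $|\theta(C)|<\pi$ for every loop. Let $M\succeq0$ have entries $M_{ik}=-m_{ik}e^{j\theta_{ik}}$, $m_{ik}>0$, on the edges, and zeros elsewhere off the diagonal. Then a non-zero $v\in\ker M$ has no zero entry. In particular $\dim\ker M\le1$.

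**Proof.** We prove two statements together by induction on the number of vertices, the case of one vertex being trivial.

(a) The vector $v$ has no zero entry.

(b) There are real $\varphi_i$ with $v_i=|v_i|e^{j\varphi_i}$ such that $\delta_{ik}=\theta_{ik}+\varphi_k-\varphi_i$ lies in $(-\pi,\pi)$ on every edge.

We first draw two consequences of (a) and (b). Since $\Im(v_i^*(Mv)_i)=0$, the numbers $m_{ik}|v_i||v_k|\sin\delta_{ik}$ form a circulation. Hence no proper non-empty vertex set has $\delta<0$ on all outgoing edges. So *any vertex can be reached from any other by a path on which $\delta\ge0$*. In particular, an edge with $\delta_{ik}>0$ lies on a loop $C$ on which $\delta\geq0$, and $\delta_{ik}\le\theta(C)$. Thus $|\delta_{ik}|\le\Phi$ everywhere, where $\Phi<\pi$ is the largest loop flux (zero for a tree).

To prove (a), suppose $v$ has a zero, and let $U$ be a connected component of its support. Let $v'$ equal $v$ on $U$ and zero elsewhere. Then $v'^\dagger Mv'=0$, so $Mv'=0$. The induction hypothesis gives phases $\varphi$ on $U$. At a vertex $o\notin U$ adjacent to $U$,
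$$\sum_{k\in U,\ k\sim o}m_{ok}|v_k|e^{j(\theta_{ok}+\varphi_k)}=0.$$
Hence two neighbours $k,l\in U$ satisfy $\theta_{ok}+\varphi_k-\theta_{ol}-\varphi_l\ge\pi$. Join $k$ to $l$ inside $U$ by a path $\gamma$ with $\delta\ge0$, so that $\theta(\gamma)\ge\varphi_k-\varphi_l$. Closing $\gamma$ through $o$ gives a loop of flux at least $\pi$, a contradiction.

To prove (b), replace $\theta$ by $t\theta$, $0\le t\le1$, and subtract the lowest eigenvalue from the diagonal. By (a) the kernel is spanned by a nowhere vanishing vector. This vector can be chosen continuous in $t$ and positive at $t=0$. Follow its phases continuously from zero. The quantity $\max|\delta_{ik}|$ starts at $0$ and cannot take values in $(\Phi,\pi)$, so it stays below $\pi$. ∎

**Lemma 2 (sufficient condition for convexity).** Suppose $|\theta(C)|<\pi$ for every admissible $c$ and every loop $C$. Then every point of $\hat F$ is produced by voltages that are all non-zero. In particular $F=\hat F$ is convex.

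**Proof.** We write the proof for (H); for (R) replace $S$ by $P$. Fix $S^\circ\in\hat F$. The matrices $W\succeq0$ with $W_{00}=1$ and $S(W)=S^\circ$ form a compact set, because $A(a,\mathbf 1)\succ0$ for large $a$. Let $W^\circ$ maximize the trace on this set.

The convex cone $\{(W_{00},S(W),\operatorname{tr}W):W\succeq0\}$ misses the ray $\{(1,S^\circ,t):t>\operatorname{tr}W^\circ\}$. Separating them gives $(a,c,\mu)\ne0$ with
$$\mu\ge0,\qquad M=A(a,c)-\mu I\succeq0,\qquad MW^\circ=0.$$
Here $c\ne0$, since $c=0$ forces first $\mu=0$ and then $a=0$.

As $A\succeq0$, all $\Re c_i\ge0$. If some $\Re c_i=0$ with $i\geq1$, then row $i$ of $A$ vanishes, which gives $c_k=c_i$ at every neighbour $k$. This propagates through $\Gamma$ and to the slack, where $c_0=0$, contradicting $c\ne0$.

So $c$ is admissible and Lemma 1 applies to $M$. Therefore $W^\circ=VV^\dagger$ with $V_0=1$ and no zero entry. ∎

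**Subdivision.** In setting (H), regard each line of $\Gamma$ as a segment of length $z_{ik}$. A *subdivision* inserts new PQ-buses into these segments. To prove $F=\hat F$, it is enough to verify the hypothesis of Lemma 2 for one subdivision.

Indeed, write a feasible $W$ as a sum of rank-one terms and interpolate each vector linearly along the lines. This gives a point of the new relaxation with the same injections at the old buses and zero injections at the new ones. Lemma 2 realizes it with non-zero voltages. The new buses then draw no current, so the voltages solve the original equations.

## III. Convexity of Full Solvability Set for Homogeneous Meshed Networks

This section is in setting (H). Give the half-plane $\{\alpha+j\beta:\alpha>0\}$ the hyperbolic metric $(d\alpha^2+d\beta^2)/\alpha^2$. For admissible $c$ and a line $ik$ of $\Gamma$, let $2s_{ik}$ be the distance between $c_i$ and $c_k$. The distance formula reads
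$$|c_i+c_k^*|=2\sqrt{\Re c_i\,\Re c_k}\,\cosh s_{ik}.$$
With $\mathbf V=(V_1,\dots,V_n)^T$ and $u_i=\sqrt{\Re c_i}\,V_i$, we obtain
$$\mathbf V^\dagger H_c\mathbf V=\sum_{i\sim0}\frac{|u_i|^2}{z_{i0}}+\sum_{ik\in\Gamma}\frac{|u_i|^2+|u_k|^2-2\cosh s_{ik}\,\Re(e^{j\theta_{ik}}u_i^*u_k)}{z_{ik}}.\tag{4}$$
Let $s(C)$ be the sum of $s_{ik}$ over the lines of $C$ in $\Gamma$.

We use the hyperbolic isoperimetric inequality [18]: a simple closed curve of length $L$ enclosing area $\mathcal A$ satisfies $L^2\ge4\pi\mathcal A+\mathcal A^2$, with equality for circles.

**Lemma 3.** For an inner loop $C$, the flux $\theta(C)$ is half the signed area of the geodesic polygon with vertices $c_i$, $i\in C$, and
$$s(C)^2\ge2\pi|\theta(C)|+\theta(C)^2.\tag{5}$$
For a loop through the slack, $|\theta(C)|\le s(C)$.

**Proof.** On a geodesic $c=j\beta_0+\rho e^{jt}$, $|t|<\pi/2$, we have $d\beta/\alpha=dt$ and
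$$c_i+c_k^*=2\rho\cos\frac{t_i+t_k}2\;e^{j(t_i-t_k)/2}.$$
Thus $\theta_{ik}=-\frac12\int_{c_i}^{c_k}d\beta/\alpha$. This also holds on the remaining geodesics $\beta=\text{const}$. It follows that $|\theta_{ik}|\le s_{ik}$. The differential of $-d\beta/\alpha$ is the area form, which proves the first claim.

By continuity it suffices to prove (5) for polygons in general position. Such a polygon splits at its crossings into simple closed curves, whose lengths and signed areas add. The function $\sqrt{4\pi\mathcal A+\mathcal A^2}$ is increasing and concave and vanishes at zero, so it is subadditive. Summing the isoperimetric inequalities of the pieces gives (5).

Finally, $\theta_{i0}=\arg c_i$. For any line $ik$ of $\Gamma$,
$$\theta_{ik}-\arg c_i+\arg c_k=\arg(1/c_i+1/c_k^*).$$
The map $c\mapsto1/c$ is an isometry, so the right side is at most $s_{ik}$ in modulus. For a loop through the slack, the left sides sum to $\theta(C)$. ∎

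### A. Networks of arbitrary topology

For a positive Lipschitz function $h$ on the segments of $\Gamma$, put
$$D(h)=\int_\Gamma h'^2\,dx+\sum_{i\sim0}\frac{h_i^2}{z_{i0}},\qquad R_h(C)=\int_{C\cap\Gamma}\frac{dx}{h^2}.$$
We measure a loop by the dimensionless number
$$\Lambda(C)=\inf_h D(h)\,R_h(C).$$
It is unchanged by subdivision and does not increase when other lines are opened. Interpolating the minimizer of (2) linearly shows that
$$\Lambda(C)\le R(C)/Z(C).\tag{6}$$

The next lemma is the main estimate. Write $\Phi(c)$ for the largest flux through an inner loop, or zero if there is none.

**Lemma 4.** Fix $h$. In a subdivision put $w_e=h_ih_k/z_{ik}$ for each line $e=ik$ of $\Gamma$. Every admissible $c$ with $\Phi(c)\le\pi$ satisfies
$$|\theta(C)|\le(1+o(1))\frac{D(h)R_h(C)}{2\pi}\quad\text{for all inner loops }C,\tag{7}$$
$$\sum_ew_es_e^2\le(1+o(1))\,\tfrac32D(h).\tag{8}$$
Here $o(1)$ tends to zero, uniformly in $c$, with the largest line impedance in the subdivided $\Gamma$.

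**Proof.** Insert $u_i=h_ie^{j\varphi_i}$ into (4), and put $\delta_{ik}=\theta_{ik}+\varphi_k-\varphi_i$. On each line $(h_i-h_k)^2/z_{ik}\le\int h'^2dx$. Hence $H_c\succeq0$ gives
$$\sum_e2w_e(\cosh s_e\cos\delta_e-1)\le D(h).\tag{9}$$

Choose the real numbers $\varphi_i$ to minimize $Y=\sum_ew_e\delta_e^2$. Then $I_e=w_e\delta_e$ is a circulation on $\Gamma$. Decompose it into flows of strengths $T_B>0$ around distinct oriented loops $B$, along each of which $I$ is positive. With $T=\sum_BT_B$, we have $|I_e|=\sum_{B\ni e}T_B\le T$. Moreover $\theta(B)=\sum_{e\in B}|\delta_e|\in(0,\pi]$, so
$$Y=\sum_e|I_e||\delta_e|=\sum_BT_B\,\theta(B)\le\pi T.$$

Let $X=\sum_ew_es_e^2$. The Cauchy–Schwarz inequality and (5) give
$$X\ge\sum_BT_B\sum_{e\in B}\frac{s_e^2}{|\delta_e|}\ge\sum_BT_B\frac{s(B)^2}{\theta(B)}\ge2\pi T+Y.$$
In particular $X\ge3Y$. Therefore
$$2\pi T\le X-Y,\qquad X\le\tfrac32(X-Y).\tag{10}$$

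Next we show that the $\delta_e$ are uniformly small. From $\pi\ge\theta(B)\ge T_B\sum_{e\in B}1/w_e$ we get $T_B\le\pi\max h^2/R(B)$. Subdivision does not change the number of loops, so $T$ is bounded independently of $c$ and of the subdivision. Thus $|\delta_e|\le Tz_e/\min h^2=o(1)$.

For small $\delta$,
$$2(\cosh s\cos\delta-1)\ge(1-\delta^2/2)s^2-\delta^2.$$
So (9) and (10) yield $X-Y\le(1+o(1))D(h)$, and (8) follows. For any inner loop,
$$|\theta(C)|=\Big|\sum_{e\in C}\frac{I_e}{w_e}\Big|\le T\sum_{e\in C}\frac1{w_e}.$$
The last sum tends to $R_h(C)$, which gives (7). ∎

**Theorem 1.** Suppose a homogeneous network satisfies $\Lambda(C)<2\pi^2$ for every inner loop and $\Lambda(C)<2\pi^2/3$ for every loop through the slack. Then its full solvability set is convex and equals $\hat F$. The constant $2\pi^2$ cannot be increased.

**Proof.** For each of the finitely many loops, choose $h$ so that $D(h)R_h(C)$ satisfies the stated strict inequality. Take a subdivision fine enough for all these functions.

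By (7), $\Phi(c)\le\pi$ implies $\Phi(c)<\pi$. The function $\Phi$ is continuous on the convex set of admissible vectors, and $\Phi(\mathbf 1)=0$. Hence $\Phi(c)<\pi$ for every admissible $c$.

For a loop through the slack, Lemma 3 and (8) now give
$$\theta(C)^2\le\Big(\sum_ew_es_e^2\Big)\sum_{e\in C\cap\Gamma}\frac1{w_e}\le(1+o(1))\,\tfrac32D(h)R_h(C)<\pi^2.$$
Lemma 2 applies to the subdivision, so $F=\hat F$. Optimality of the constant is shown at the end of the proof of Theorem 2. ∎

By (6), the hypotheses may be checked with $R(C)/Z(C)$ in place of $\Lambda(C)$. For a tree they are empty, and we recover Theorem 1 of [1].

### B. The exact threshold for line-disjoint loops

Put
$$\kappa=4\sinh^2(\pi/\sqrt2)=2\cosh(\sqrt2\pi)-2\approx83.03.$$

**Theorem 2.** Consider a homogeneous network whose loops are all inner and pairwise line-disjoint. Its full solvability set is convex for every subdivision of the loops if and only if $R(C)\le\kappa Z(C)$ for every loop $C$. In that case $F=\hat F$.

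**Proof.** Fix a loop $C$ and write $R=R(C)$, $Z=Z(C)$. Deleting the lines of $C$ splits the network into pieces, one for each bus of $C$. The *upstream* piece contains the slack and meets $C$ at a bus $o$. Then $Z$ is the effective impedance between the slack and $o$.

Parametrize $C$ by $x\in[-R/2,R/2]$, with both ends at $o$. For $\sigma>0$ define
$$\rho=\frac R2\coth\frac\sigma2,\qquad h(x)=\sqrt{\rho^2-x^2},\qquad x=\rho\tanh t,\quad|t|\le\frac\sigma2.$$
Then $dt=\rho\,dx/h^2$, and direct calculation gives
$$h_o^2=\frac{R^2}{4\sinh^2(\sigma/2)},\qquad\int_C\frac{dx}{h^2}=\frac\sigma\rho,\qquad\int_Ch'^2dx=\rho\sigma-R.\tag{11}$$

*Sufficiency.* Choose $\sigma$ with $4\sinh^2(\sigma/2)=R/Z$, so that $h_o^2/Z=R$. Extend $h$ upstream as $h_o$ times the minimizer of (2), and as a constant on each other piece. Then $D(h)=\rho\sigma$, whence
$$\Lambda(C)\le\sigma^2,\qquad\text{where }4\sinh^2(\sigma/2)=R/Z.\tag{12}$$
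If $R(C)<\kappa Z(C)$ for all loops, Theorem 1 applies to every subdivision.

If equality occurs, increase the impedance of the slack line by $\varepsilon>0$. All inequalities become strict. For any $W\succeq0$ with $W_{00}=1$ there are then voltages $V^\varepsilon$ giving the same injections as $W$ in the modified network. They remain bounded as $\varepsilon\to0$, since $H_{\mathbf 1}\succ0$. A limit point shows that $S(W)\in F$.

*Necessity.* Suppose $R>\kappa Z$, and choose $\sigma>\sqrt2\pi$ with $4\sinh^2(\sigma/2)<R/Z$. We construct a supporting hyperplane that meets $F$ in a non-convex set.

*Step 1: side lengths.* Subdivide $C$ at points $x_{-m}<\dots<x_m$ that include the existing buses, with $x_{-i}=-x_i$ and $x_m=R/2$. Put $\ell_i=x_{i+1}-x_i$ and $s_i=\mu\,(t(x_{i+1})-t(x_i))$, where $\mu>1$ is a parameter. Consider
$$q(u)=\sum_{i=-m}^{m-1}\frac{|u_i|^2+|u_{i+1}|^2-2\cosh s_i\,\Re(u_i^*u_{i+1})}{\ell_i}.$$
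A vector is stationary for $q$ at the interior points exactly when it solves
$$u_{i+1}=\frac{u_i+\ell_id_i}{\cosh s_i},\qquad d_{i+1}=\frac{d_i-u_i\sinh^2s_i/\ell_i}{\cosh s_i}\tag{13}$$
for some numbers $d_i$. For a real solution the sum telescopes to $q(u)=u_md_m-u_{-m}d_{-m}$.

Up to errors $O(\ell_i^2)$ per step, (13) is the Euler scheme for $u''=-\mu^2\rho^2u/h^4$, with $d=u'$. Its solutions $(u,d)$ therefore converge uniformly under refinement, locally uniformly in $\mu$. The even and odd solutions of the limiting equation are $h\cos\nu t$ and $h\sin\nu t$, where $\nu=\sqrt{\mu^2-1}$.

By the intermediate value theorem we can choose $\mu$, with $\nu\to\pi/\sigma$ under refinement, so that the even solution $v$ of (13) vanishes at both ends. It is positive at all interior points. Away from the ends this follows from convergence. Near the right end it follows from $d_i<0$ by running (13) backwards, and near the left end by symmetry. For any $u$ vanishing at both ends,
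$$q(u)=\sum_{i=-m+1}^{m-2}\frac{\cosh s_i}{\ell_i}v_iv_{i+1}\Big|\frac{u_i}{v_i}-\frac{u_{i+1}}{v_{i+1}}\Big|^2\ge0,$$
with equality only for multiples of $v$.

Let $\tilde u$ be the odd solution with $\tilde u_m=1$, and put $\eta=-q(\tilde u)$. Under refinement $\eta$ tends to
$$-\frac{2h'(R/2)}{h_o}=\frac{4\sinh^2(\sigma/2)}R.$$
Thus $\eta<1/Z$ for fine subdivisions. By stationarity, every $u$ with $u_{-m}=-u_m$ satisfies
$$q(u)=-\eta|u_m|^2+q(u-u_m\tilde u).\tag{14}$$

*Step 2: a polygon of area $2\pi$.* The sum of the lengths $2s_i$ tends to $L=2\sqrt{\sigma^2+\pi^2}>2\sqrt3\pi$. A hyperbolic circle of circumference $L$ therefore has area greater than $2\pi$. Let $\chi_1$ be its geodesic curvature.

For $0\le\chi\le\chi_1$, draw a chain of geodesic segments of lengths $2s_0,\dots,2s_{m-1}$, turning left by $2\chi s_i$ after segment $i$. Under refinement the chain and its directions converge, uniformly in $\chi$, to an arc of curvature $\chi$ and length $L/2$. This arc has distinct ends, and for $\chi>0$ it meets its chord at an angle in $(0,\pi/2]$.

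Close the chain with its mirror image in the geodesic through its ends. The area of the resulting polygon is zero at $\chi=0$ and exceeds $2\pi$ at $\chi=\chi_1$. So it equals $2\pi$ at some $\chi$, which stays bounded away from zero under refinement.

Assign the vertices of this polygon to the buses of $C$, and apply an isometry so that $c_o=1$. The two neighbours $k,l$ of $o$ on $C$ receive distinct mirror images, so $c_k\ne c_l$. Extend $c$ as a constant on each piece.

*Step 3: the face.* By Lemma 3, $\theta(C)=\pm\pi$. After rephasing the $u_i$, the contribution of $C$ to (4) is $q(u)$ with $u_m=-u_{-m}=V_o$.

Now minimize $\sum_i\Re(c_i^*S_i)$ over all voltages. Each piece other than the upstream one contributes a non-negative amount, which vanishes exactly when its voltage is constant. For given $V_o$, the upstream piece has a unique minimizer and contributes $|V_o-\frac12|^2/Z$ plus a constant. By (14) and $\eta<1/Z$, the minimizers form a complex line
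$$V=V^{\rm b}+\lambda V^{\rm null},\quad\lambda\in\mathbb C,\qquad V_o=\frac1{2(1-\eta Z)}\ne0.$$
Here $V^{\rm null}$ vanishes upstream and corresponds to $v$ on $C$.

Row $o$ of $H_cV^{\rm null}=0$ reads
$$(1+c_k^*)\frac{V^{\rm null}_k}{z_{ok}}+(1+c_l^*)\frac{V^{\rm null}_l}{z_{ol}}=0.$$
Since $c_k\ne c_l$ and $V^{\rm null}_k\ne0$, it follows that $V^{\rm null}_k/z_{ok}+V^{\rm null}_l/z_{ol}\ne0$. By (1), $S_o$ is then an invertible affine function of $\lambda^*$. On the other hand, $\sum_iP_i$ is a strictly convex quadratic function of $\lambda$.

In the coordinates $(S_o,\sum_iP_i)$, the intersection of $F$ with this supporting hyperplane thus projects onto the surface of a paraboloid. Hence $F$ is not convex.

Finally, take a single loop with $R/Z$ slightly above $\kappa$. By (12), this gives non-convex examples with $\Lambda(C)<2\pi^2+\varepsilon$ for any $\varepsilon>0$. That proves the last claim of Theorem 1. ∎

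**Example.** Take a loop of six lines with impedances $1,6,21,21,6,1$, listed from $o$, and join $o$ to the slack by a line of impedance $z_0$. The regular hexagon with angles $\pi/3$ has area $2\pi$ and $\cosh s=\sqrt3$. Read from the midpoint of the loop towards $o$, the even and odd solutions of (13) are
$$\Big(1,\ \frac1{\sqrt3},\ \frac17,\ 0\Big),\qquad\Big(0,\ \frac13,\ \frac{\sqrt3}7,\ \frac19\Big).$$
They give $\eta=40/7$. By Step 3, the solvability set is non-convex whenever $z_0<7/40$.

### C. Networks fed by a single line

Suppose now that the slack has one line, of impedance $z_0$, leading to bus $1$. A different test vector doubles the bound $R(C)<2\pi^2z_0$ that follows from (6).

**Theorem 3.** If every loop of a homogeneous network fed by a single line satisfies $R(C)<4\pi^2z_0$, then $F=\hat F$ is convex.

**Proof.** Let $c$ be admissible. Adding an imaginary constant to all $c_i$ and multiplying them by a positive number preserves admissibility and the phases on $\Gamma$. So assume $c_1=1$. Put
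$$\xi_i=\frac{c_i-1}{c_i+1},\qquad f_i=\frac1{1-|\xi_i|},\qquad\zeta_i=\xi_if_i.$$
Then $f_i=1+|\zeta_i|$, and
$$\frac{c_i+c_k^*}2=\frac{1-\xi_i\xi_k^*}{(1-\xi_i)(1-\xi_k^*)}.$$
Thus $\vartheta_{ik}=\arg(f_if_k-\zeta_i\zeta_k^*)$ has the same loop sums as $\theta_{ik}$. If $\gamma_{ik}$ is the angle between $\zeta_i$ and $\zeta_k$, then
$$|\vartheta_{ik}|\le\frac{|\zeta_i||\zeta_k||\sin\gamma_{ik}|}{1+|\zeta_i|+|\zeta_k|}\le\sqrt{|\zeta_i||\zeta_k|}\,\Big|\sin\frac{\gamma_{ik}}2\Big|.$$

Test $H_c\succeq0$ on $V_i=(1-\xi_i^*)f_i$. The slack line contributes $1/z_0$. A line of $\Gamma$ contributes
$$\frac{(f_i-f_k)^2-|\zeta_i-\zeta_k|^2}{z_{ik}}=-\frac{4|\zeta_i||\zeta_k|\sin^2(\gamma_{ik}/2)}{z_{ik}}\le-\frac{4\vartheta_{ik}^2}{z_{ik}}.$$
Hence $\sum_e\vartheta_e^2/z_e\le1/(4z_0)$. By Cauchy–Schwarz, $\theta(C)^2\le R(C)/(4z_0)<\pi^2$, and Lemma 2 applies. ∎

A large grid contains very long loops. In the planar case only the elementary ones need to be checked. Draw $\Gamma$ in the plane, and define its *cells* as the boundaries of the bounded faces of its 2-connected components.

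**Theorem 4.** If every cell $B$ of a planar homogeneous network fed by a single line satisfies $R(B)<2\pi^2z_0/3$, then $F=\hat F$ is convex.

**Proof.** Let $R_{\max}$ be the largest cell impedance. Take $h=1$, so that $D(h)=1/z_0$, and take a fine subdivision. Let $c$ be admissible with $\Phi(c)\le\pi$.

A loop lies in one 2-connected component, and its flux is the sum of the fluxes of the cells it encloses there. Each line belongs to at most two cells. By (5), Cauchy–Schwarz and (8),
$$|\theta(C)|\le\sum_B\frac{s(B)^2}{2\pi}\le\frac{R_{\max}}\pi\sum_e\frac{s_e^2}{z_e}\le(1+o(1))\frac{3R_{\max}}{2\pi z_0}<\pi.$$
The continuity argument of Theorem 1 and Lemma 2 finish the proof. ∎

Since $2\pi^2/3>6$, Theorem 4 covers every finite triangular, square or hexagonal grid without holes that is built from identical lines and fed by one more such line.

The perimeter of a large square grid, fed in the same way but without its interior lines, has a non-convex solvability set. Indeed, for fixed $\sigma$ the construction in Theorem 2 requires only that $R/Z$ be large and that the lines be short relative to $R$. Adding loops can therefore restore convexity.

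## IV. Convexity of Real Solvability Set

We now pass to setting (R) and write $y_e=g_e+jb_e$ with $g_e>0$. Define $Z_g(C)$ by (2), with $g_{ik}$ in place of $1/z_{ik}$. For a loop that leaves the slack towards bus $k$ and returns from bus $l$, put $\omega(C)=|\arg y_{0k}-\arg y_{0l}|<\pi$. For an inner loop put $\omega(C)=0$.

**Theorem 5.** Suppose all lines have positive conductance and every loop satisfies
$$\sum_{e\in C\cap\Gamma}\frac{b_e^2}{g_e^3}<(\pi-\omega(C))^2Z_g(C).\tag{15}$$
Then the real solvability set is convex and equals its semidefinite relaxation.

**Proof.** For admissible $c$, put $\tau_{ik}=\frac12\log(c_i/c_k)$ on the lines of $\Gamma$. By (3),
$$\theta_{ik}=\arctan\Big(\frac{b_{ik}}{g_{ik}}\tanh\tau_{ik}\Big),\qquad\theta_{i0}=\arg y_{i0}.$$
Let $h$ be the minimizer defining $Z_g(C)$. Testing $H_c\succeq0$ on the real vector $V_i=h_i/\sqrt{c_i}$ gives
$$\frac1{Z_g(C)}\ge\sum_{ik\in\Gamma}2g_{ik}h_ih_k(\cosh\tau_{ik}-1)\ge\sum_{e\in C\cap\Gamma}g_e\tau_e^2.$$
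By Cauchy–Schwarz and (15),
$$|\theta(C)|\le\omega(C)+\sum_{e\in C\cap\Gamma}\frac{|b_e|}{g_e}|\tau_e|<\pi.$$
Lemma 2 applies. ∎

Condition (15) is empty for trees and automatic for purely resistive networks. For lossy lines it therefore contains Theorems 2 and 3 of [1].

It also allows strongly unequal ratios. Suppose a single transformer, modelled as a series impedance with $x/r=10$, feeds lines with $0\le x/r\le1$. Then (15) holds whenever the impedance moduli around each loop add up to at most $70$ times that of the transformer.

## V. Conclusion

Convexity of the full solvability set extends from homogeneous trees to homogeneous networks of any topology whose loops are electrically short (Theorem 1). For line-disjoint loops that avoid the slack, the exact limit valid for all bus placements is $R(C)/Z(C)=2\cosh(\sqrt2\pi)-2$ (Theorem 2). Networks fed by one line admit explicit criteria, which in the planar case involve only the cells (Theorems 3 and 4). For the real solvability set, a loop condition suffices without homogeneity (Theorem 5). Under each of these conditions the semidefinite relaxation, normally only a test of insolvability [13], describes the solvability set exactly.

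We have not shown that the constants are optimal in Theorems 3–5 or for loops through the slack. In particular, for the ring through the slack proposed in [1] we obtain only a sufficient condition. The best constant in Theorem 3 lies between $4\pi^2\approx39.48$ and $\kappa\approx83.03$. It would be interesting to know whether a single loop is the worst case among all topologies.
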